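# Binarsity without restricted eigenvalues: sharp and reverse oracle inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binarsity, introduced by Alaya, Bussy, Gaïffas and Guilloux, fits a generalized linear model to one-hot encoded features under a weighted total-variation penalization. Its known oracle inequality has leading constant 3, requires an artificial constraint, and divides by a restricted eigenvalue. That eigenvalue is zero as soon as there are two features, and its natural repair costs a factor of the order of the number of bins. We prove an oracle inequality for the same penalization that assumes only a weak dependence condition on the law of the raw features. Every well-conditioned Gaussian copula satisfies this condition. The leading constant is 1 for least squares and for the constrained estimator, and arbitrarily close to 1 otherwise. The remainder is explicit, depends only logarithmically on the number of bins, and charges the logarithm of the dimension per local extremum instead of per cut-point. A reverse inequality, valid for every bounded regression function, shows that its main term cannot be improved. As an application, binarsity attains the rate $sn^{-2/3}$ in sparse additive models with $s$ piecewise monotone Lipschitz components.

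## 1 Introduction

One-hot encoding of continuous features turns a generalized linear model into an additive model with piecewise constant components. The binarsity penalization of Alaya et al. [1] controls these components by a weighted total variation, and so selects features and cut-points at the same time. Their experiments indicate that the number of bins hardly matters once it is large enough. Their theory does not explain this.

**The binarsity oracle inequality.** Let $\mathcal E$ be the excess risk, $J(\theta)$ the set of jumps of $\theta$, and $w_{j,k}$ the weights of the penalization. The main result of [1], Theorem 1 there, concerns the estimator constrained to a ball of radius $\rho$. It reads

$$
\mathcal E(\hat\theta)\le\inf_\theta\Big\{3\,\mathcal E(\theta)+C_\rho\,\frac{|J(\theta)|\max_{(j,k)\in J(\theta)}w_{j,k}^2}{\kappa^2(J(\theta))}\Big\},\tag{1}
$$

where $\kappa$ is a restricted eigenvalue of the binarized matrix, assumed positive. Proposition 1 below shows that $\kappa=0$ when there are $p\ge2$ features. If the definition is restricted to centered vectors, then $\kappa^2\le1/(D-1)$ for $D$ interquantile bins. For cut-points in the bulk of the data, the remainder in (1) is then at least of order $D|J(\theta)|\log(pD)/n$.

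**Total variation in one dimension.** For one feature and least squares, nearly parametric rates for step functions are proved in [4, 6, 14]. The bounds of [6, 14] take the signs of the jumps into account. Van de Geer [20] obtains a sharp oracle inequality for the logistic loss, on the event that the estimator is bounded. Lower bounds for the Lasso and for total-variation denoising appear in [2, 19]. They concern specially chosen signals or signals with large enough jumps.

**High-dimensional additive models.** With several features, the known rates are slower. Petersen, Witten and Simon [15] obtain $\sqrt{\log(np)/n}$ for the fused lasso additive model, whose monotone version is due to Fang and Meinshausen [5]. Sadhanala and Tibshirani [17] obtain $pn^{-2/3}$. Tan and Zhang [18] add a second penalization, by the empirical norms of the components. Under a compatibility condition they obtain $n^{-2/3}+\log(p)/n$ per active feature; see [8] for general losses. None of these rates becomes parametric when the components are step functions. We know of no earlier nonvacuous bound that does so for an additive total-variation estimator in high dimension.

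**Main contribution.** We replace (1) by an inequality with no restricted eigenvalue, no need for the constraint, and no upper limit on the sparsity. Suppose for instance that each active component is bounded and has a bounded number of local extrema, each attained on a fixed fraction of the sample. If $\mathcal J$ is the set of active features and $J_j$ the set of jumps of feature $j$, our remainder is of order

$$
\frac1n\Big(|\mathcal J|\log(pD)+\sum_{j\in\mathcal J}|J_j|\log\frac{eD}{|J_j|}\Big).\tag{2}
$$

This is smaller than the repaired remainder of (1) by a factor at least of order $D$. In general the first term of (2) becomes an explicit functional of the jumps, and we show that this functional also bounds the risk from below.

**Organization of the paper.** Section 2 describes the estimator. Section 3 states the oracle inequality, its reverse, and the application to sparse additive regression. Section 4 discusses the results, and Section 5 contains the proofs.

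**Notations.** We write $P$ for the law of the features, $P_n$ for their empirical measure, $\langle\cdot,\cdot\rangle_n$ for the empirical inner product and $\|\cdot\|_n$ for its norm. The length of an interval $I$ is $|I|$, and integrals without limits are over $[0,1]$. The Huber function is $H(u)=u^2/2$ for $|u|\le1$ and $H(u)=|u|-1/2$ otherwise. It is convex and 1-Lipschitz, and

$$
H(u+v)\le2H(u)+2H(v),\qquad uv\le H(u)+v^2/2\quad\text{if }|v|\le1.\tag{3}
$$

## 2 The method

Let $(x_i,y_i)_{i\le n}$ be independent copies of $(X,Y)$, where $X\in\mathbb R^p$ has continuous marginals. Binarization commutes with the marginal distribution functions, so we may and do assume that each $X_j$ is uniform on $[0,1]$.

**Binarization.** Feature $j$ is cut at points $0=t_{j,1}<\dots<t_{j,d_j+1}=1$ into the bins $I_{j,k}=(t_{j,k},t_{j,k+1}]$. Let $n_{j,k}$ be the number of observations in $I_{j,k}$, and put $\hat\pi_{j,k}=n^{-1}\sum_{l\ge k}n_{j,l}$. For $\theta\in\mathbb R^d$, where $d=\sum_jd_j$, set

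$$
m_\theta(x)=\sum_{j,k}\theta_{j,k}\mathbf 1\{x_j\in I_{j,k}\}.
$$

Fix an integer $D\ge2$. A binarization is *$D$-regular* if $n_{j,k}\ge n/D$ for all $j,k$. Theorems 1 and 2 hold simultaneously for all $D$-regular binarizations. The bins may therefore be chosen from the data, labels included.

**Goodness-of-fit.** Given $X=x$, the label has density $\exp\{(ym^0(x)-b(m^0(x)))/\phi+c(y,\phi)\}$. The function $m^0$ need not be additive. The empirical risk and the excess risk are

$$
R_n(\theta)=\frac1n\sum_{i=1}^n\big(b(m_\theta(x_i))-y_im_\theta(x_i)\big),\qquad
\mathcal E(\theta)=P_n\big[b(m_\theta)-b(m^0)-b'(m^0)(m_\theta-m^0)\big].
$$

The latter is the quantity $R(m_\theta)-R(m^0)$ of [1].

**Assumption 1.** The function $b$ is twice continuously differentiable on $\mathbb R$ with $b''>0$, and $|m^0|\le B$.

This covers the Gaussian, logistic and Poisson models. Self-concordance is not needed.

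**Binarsity.** Let $\omega:[0,1]\to[0,1]$ be concave with $\omega(\pi)\ge\sqrt{\pi(1-\pi)}$. With $\Delta\theta_{j,k}=\theta_{j,k}-\theta_{j,k-1}$, define

$$
w_{j,k}=\lambda\,\omega(\hat\pi_{j,k}),\qquad
\operatorname{pen}_j(\theta)=\sum_{k=2}^{d_j}w_{j,k}|\Delta\theta_{j,k}|,\qquad
\operatorname{pen}=\sum_j\operatorname{pen}_j.
$$

For a convex set $\Theta\subset\mathbb R^d$ containing $0$, we study any

$$
\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\{R_n(\theta)+\operatorname{pen}(\theta)\}.\tag{4}
$$

Binarsity is the case $\omega(\pi)=\sqrt\pi$ and $\Theta=\Theta_\rho$, where

$$
\Theta_\rho=\Big\{\theta:\ \sum_kn_{j,k}\theta_{j,k}=0\ \text{ for all }j,\quad\sum_j\|\theta_{j,\bullet}\|_\infty\le\rho\Big\}.
$$

Inequality (1) concerns $\rho<\infty$, while the experiments of [1] use $\rho=\infty$. The choice $\omega\equiv1$ gives unweighted total variation, and $\Theta=\mathbb R^d$ gives a free intercept.

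## 3 Theoretical guarantees

We first explain why (1) needs more than better constants. For a set $K$ of indices $(j,k)$ with $k\ge2$, the number $\kappa(K)$ of [1] is the infimum of $\|m_u\|_n/\|u_K\|_2$ over the cone

$$
\sum_{(j,k)\notin K}w_{j,k}|\Delta u_{j,k}|\le2\sum_{(j,k)\in K}w_{j,k}|\Delta u_{j,k}|.
$$

Let $\kappa_0(K)$ be the same infimum restricted to $u\in\Theta_\infty$.

**Proposition 1.** *Let $K\neq\emptyset$ and $\omega(\pi)=\sqrt\pi$. If $p\ge2$, then $\kappa(K)=0$. If every bin contains $n/D$ observations, then $\kappa_0^2(K)\le1/(D-1)$.*

### 3.1 A general oracle inequality

Our design assumption involves neither the bins nor the sample.

**Assumption 2.** There is $\gamma\in(0,1]$ such that, for all $h_0\in\mathbb R$ and all bounded functions $h_j$ with $\int h_j=0$,

$$
\mathbb E\,H\Big(h_0+\sum_{j=1}^ph_j(X_j)\Big)\ge\gamma\min\Big\{1,\ H(h_0)+\sum_{j=1}^p\int H(h_j)\Big\}.
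$$

Theorem 1 requires nothing else of the design. Theorems 2 and 3 use the following condition, which also helps to check Assumption 2.

**Assumption 3.** There is $\Lambda\ge1$ such that $\operatorname{Var}\big(\sum_jh_j(X_j)\big)\le\Lambda\sum_j\operatorname{Var}h_j(X_j)$ for all bounded $h_j$.

**Proposition 2.** *Suppose that Assumption 3 holds and that $X_1,\dots,X_p$ are independent given some random element $Z$. Suppose also that, for some $\tau>0$,*

$$
\mathbb E\operatorname{Var}(f(X_j)\mid Z)\ge\tau\operatorname{Var}f(X_j)\quad\text{for all $j$ and all bounded $f$.}
$$

*Then Assumption 2 holds with $\gamma=c\tau^2/\Lambda$, where $c>0$ is a numerical constant. These hypotheses are satisfied by:*

- *independent features, with $\tau=\Lambda=1$;*
- *every copula with density in $[\tau,\Lambda]$;*
- *every Gaussian copula whose correlation matrix has its eigenvalues in $[\tau,\Lambda]$.*

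We now define the remainder. Let $J_j(\theta)=\{k:\Delta\theta_{j,k}\ne0\}=\{k_1<\dots<k_s\}$, and put $k_0=1$ and $k_{s+1}=d_j+1$. The $l$-th *piece* of $\theta_{j,\bullet}$ consists of the bins $k_l,\dots,k_{l+1}-1$, and its *mass* is $\hat\pi_{j,k_l}-\hat\pi_{j,k_{l+1}}$. Set $\zeta_{k_0}=\zeta_{k_{s+1}}=0$ and $\zeta_k=w_{j,k}\operatorname{sign}(\Delta\theta_{j,k})$ for $k\in J_j(\theta)$. Define

$$
\Gamma_j^2(\theta)=\sum_{l=0}^s\frac{(\zeta_{k_{l+1}}-\zeta_{k_l})^2}{\hat\pi_{j,k_l}-\hat\pi_{j,k_{l+1}}},\qquad\Gamma^2(\theta)=\sum_j\Gamma_j^2(\theta).
$$

This is a weighted form of the univariate effective sparsity of [14, 19]. With $v(s)=\frac sn\log\frac{eD}s$ and $v(0)=0$, put

$$
\operatorname{rem}(\theta)=\lambda^2+\sum_{j=1}^p\Big\{(1+\|\theta_{j,\bullet}\|_\infty)\,\Gamma_j^2(\theta)+v(|J_j(\theta)|)\Big\}.
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1]$. There are positive constants $C_0$, depending only on $(b,\phi,B)$, and $c_0,C$, depending only on $(b,\phi,B,\gamma,\delta)$, with the following property. If $A\ge1$ and*

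$$
C_0^2\,\frac{A+\log(pD)}n\le\lambda^2\le\frac{c_0}D,\tag{5}
$$

*then, with probability at least $1-e^{-A}$, for every $D$-regular binarization, every solution of (4) satisfies*

$$
\mathcal E(\hat\theta)\le\inf_{\theta\in\Theta}\big\{(1+\delta)\,\mathcal E(\theta)+C\operatorname{rem}(\theta)\big\}.\tag{6}
$$

*Moreover:*

1. *If $b''\ge\ell>0$ on an interval containing all $m_\theta(x_i)$, $\theta\in\Theta$, then (6) holds with $\delta=0$, and $c_0,C$ depend on $\ell$ instead of $\delta$. This covers least squares with any $\Theta$, and any model with $\Theta=\Theta_\rho$, $\rho<\infty$.*
2. *For least squares, (6) holds with $\delta=0$ and no bound on $m^0$, provided that the infimum is restricted to $\operatorname{rem}(\theta)\le c_0$.*
3. *For each fixed $R\in(0,c_0]$, with probability at least $1-e^{-A}$, every $\theta\in\Theta$ with $\mathcal E(\theta)+\operatorname{rem}(\theta)\le R$ satisfies the out-of-sample bound $PH(m_{\hat\theta}-m_\theta)\le CR$.*

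The proof is given in Section 5.6. The weights of [1] meet the lower bound in (5) when their confidence parameter is a large enough multiple of $A+\log(pD)$. The range in (5) is nonempty as soon as the minimal bin size $n/D$ exceeds a constant times $A+\log(pD)$.

To interpret $\Gamma_j^2$, suppose that $J_j(\theta)\neq\emptyset$. Call a piece *extremal* if it is the first or the last one, or if the jumps at its two ends have opposite signs. Let $a_j\ge2$ be the number of extremal pieces and $\mu_j$ their smallest mass. Then

$$
\lambda^2\le\Gamma_j^2(\theta)\le5\lambda^2a_j/\mu_j.\tag{7}
$$

For the lower bound, apply the Cauchy–Schwarz inequality on each side of a jump with $\hat\pi_{j,k}=\pi$. This gives $\Gamma_j^2\ge\lambda^2\omega^2(\pi)/(\pi(1-\pi))$. For the upper bound, each extremal piece contributes at most $4\lambda^2/\mu_j$. The other pieces contribute at most $\lambda^2\int_{\mu_j}^{1-\mu_j}\omega'^2\le2\lambda^2/\mu_j$ in total, because concavity gives $|\omega'(\pi)|\le1/\min(\pi,1-\pi)$.

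Inequality (7) yields the rate (2). A jump inside a monotone stretch needs no spacing condition and pays no factor $\log p$. The proof also shows that the factor $1+\|\theta_{j,\bullet}\|_\infty$ can be dropped whenever $\mu_j\ge\lambda/c_0$.

To compare with the repaired form of (1) for an arbitrary $\theta$ with $J(\theta)\ne\emptyset$, take $\omega(\pi)=\sqrt\pi$ and bins of $n/D$ observations. Then $\Gamma^2\le4D\sum_Jw_{j,k}^2$, $v(s)\le s\lambda^2$ and $\lambda^2\le Dw_{j,k}^2$. Proposition 1 gives

$$
\lambda^2+\Gamma^2(\theta)+\sum_jv(|J_j(\theta)|)\le12\,\frac{|J(\theta)|\max_{J(\theta)}w_{j,k}^2}{\kappa_0^2(J(\theta))}.
$$

### 3.2 A reverse oracle inequality

The term $\Gamma^2$ is large when a local extremum is narrow. The next result shows that this reflects the behavior of the estimator. It needs no sparsity, no additivity and no lower bound on the size of the jumps.

**Theorem 2.** *Let Assumptions 1 and 3 hold and let $\Theta=\Theta_\rho$, where either $\rho<\infty$ or the model is logistic. Put $\bar U=\sup\{b''(u):|u|\le\max(B,\rho)\}$. Suppose that (5) holds with $A\ge1$, $c_0\le10^{-3}$ and $C_0$ large enough in terms of $(b,\phi,B,\rho)$. Then, with probability at least $1-e^{-A}$, for every $D$-regular binarization, every solution of (4) satisfies*

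$$
\Gamma^2(\hat\theta)\le12\Lambda\bar U\,\mathcal E(\hat\theta),
\qquad\text{and hence}\qquad
\mathcal E(\hat\theta)\ge\frac1{1+12\Lambda\bar U}\inf_{\theta\in\Theta_\rho}\big\{\mathcal E(\theta)+\Gamma^2(\theta)\big\}.
$$

The proof is given in Section 5.7. Let $\mathcal B$ denote the last infimum, and suppose that Assumptions 1–3 hold with $\rho<\infty$. The two theorems then differ, up to constants, only by $\lambda^2$ and by the terms $v(|J_j|)\le D/n$. Suppose further that $D=O(n\lambda^2)$, which includes a fixed number of bins. By (7) these terms are absorbed by $\Gamma^2$, and for every bounded $m^0$,

$$
c\,\mathcal B\le\mathcal E(\hat\theta)\le C(\mathcal B+\lambda^2).
$$

### 3.3 Sparse additive regression

Here the marginals are uniform on the original scale, and the model is Gaussian.

**Assumption 4.** We have $m^0(x)=\sum_{j\in\mathcal J_*}m_j^0(x_j)$ with $\mathcal J_*\ne\emptyset$. Each $m_j^0$ is $L$-Lipschitz, has zero integral, and is monotone on each of at most $a$ intervals covering $[0,1]$.

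**Theorem 3.** *Take $\Theta=\Theta_\infty$, use $D_0=\lfloor n^{1/3}\rfloor$ bins of equal length for each feature, and put $D=2D_0$. Let $A\ge1$ and $\lambda$ satisfy (5), with the constants of part 2 of Theorem 1.*

1. *Under Assumptions 2, 3 and 4, there are $c,C>0$, depending only on $(\phi,\gamma,\Lambda,L,a)$, with the following property. If $r_n=|\mathcal J_*|(n^{-2/3}+\lambda^{3/2})\le c$, then for every $\beta\in(0,1)$, with probability at least $1-2e^{-A}-\beta$,*
$$
\|m_{\hat\theta}-m^0\|_n^2\le Cr_n/\beta.
$$
2. *The bound on the number of monotone stretches cannot be removed. Let $p=1$ and $A=\log n$, and take the smallest $\lambda$ in (5). There are centered 1-Lipschitz functions $m^0=m^0_{(n)}$ for which $\|m_{\hat\theta}-m^0\|_n^2\ge c\sqrt{\log(n)/n}$ with probability tending to one.*

The proof is given in Section 5.8. With the smallest $\lambda$ and $A+\log(pn)\le n^{1/9}$, the rate in part 1 is $|\mathcal J_*|n^{-2/3}$. This is the usual minimax order for additive models of smoothness one [16, 17]. It is reached with no logarithmic factor, for $|\mathcal J_*|$ up to order $n^{2/3}$, and without the second penalization of [18], whose function class is larger. Theorem 2 of [1] states the rate $|\mathcal J_*|^2n^{-2/3}$, up to logarithms, for all Lipschitz components, treating $\kappa$ as a constant. Part 2 shows that this rate fails for weights of that order.

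## 4 Conclusion

Under a population condition on the raw features, binarsity satisfies an oracle inequality in which the number of bins enters only through logarithms. This agrees with the experiments of [1]. The main cost of the penalization is the shrinkage of local extrema, measured by $\Gamma^2$, and it appears in both the upper and the lower bound.

Some limits remain. The design is random, each bin must hold a logarithmic number of observations, and $C_0$ is not optimized. For unconstrained non-Gaussian models, the leading constant is $1+\delta$. The reverse inequality does not include the terms $v(|J_j|)$.

## 5 Proofs

In Sections 5.1–5.5, $c$ and $C$ are positive numerical constants that may change from line to line. Afterwards they may depend on the quantities listed in the theorems.

### 5.1 Proof of Proposition 1

Pick $(j,k)\in K$. If $p\ge2$, let $u$ equal $1$ on block $j$, $-1$ on another block, and $0$ elsewhere. It has no jumps, so it lies in the cone. Also $m_u=0$ and $u_K\ne0$.

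For the second claim, let $u_{j,l}=\mathbf 1\{l=k\}-1/D$, with the other blocks zero. Then $u\in\Theta_\infty$. It lies in the cone, since it has a unit jump at $k$ and at most one other unit jump, at $k+1$, where the weight is smaller. Finally, $\|m_u\|_n^2=D^{-1}(1-D^{-1})$ and $\|u_K\|_2^2\ge(1-D^{-1})^2$. $\square$

### 5.2 Proof of Proposition 2

Write $h=h_0+\sum_jh_j$ and $V=\sum_j\int H(h_j)$, and suppose first that $V\le1$. For $t\in(0,1]$, put

$$
f_j=e^{\mathrm ith_j}-\int e^{\mathrm ith_j},\qquad V_t=\sum_j\int|f_j|^2,\qquad S=\sum_j\operatorname{Var}(f_j(X_j)\mid Z).
$$

We have $V_t\le\sum_j\int\min(4,h_j^2)\le8V\le8$ and $\tau V_t\le\mathbb ES\le V_t$. Moreover $S\le\mathbb E[\sum_j|f_j(X_j)|^2\mid Z]$ and $|f_j|\le2$. Jensen's inequality and Assumption 3 thus give $\mathbb ES^2\le V_t^2+4\Lambda V_t$.

Let $X'$ be a conditionally independent copy of $X$ given $Z$. Conditional independence and the Cauchy–Schwarz inequality give

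$$
\begin{aligned}
\mathbb E\big[1-\cos t(h(X)-h(X'))\big]
&=1-\mathbb E\prod_j\big(1-\operatorname{Var}(f_j(X_j)\mid Z)\big)\\
&\ge\mathbb E\frac S{1+S}\ge\frac{(\mathbb ES)^2}{\mathbb ES+\mathbb ES^2}\ge\frac{\tau^2V_t}{13\Lambda}.
\end{aligned}
$$

If $X''$ is an independent copy of $X$, then $V_t=\sum_j\mathbb E[1-\cos t(h_j(X_j)-h_j(X_j''))]$. The function $u\mapsto\int_0^1(1-\cos tu)t^{-2}dt$ lies between $cH$ and $CH$. Integrating against $t^{-2}dt$, and using (3) and Jensen's inequality, we get

$$
4PH(h)\ge\mathbb EH(h(X)-h(X'))\ge\frac{c\tau^2}\Lambda\sum_j\mathbb EH(h_j(X_j)-h_j(X_j''))\ge\frac{c\tau^2}\Lambda V.
$$

If $V>1$, shrink $h$ until $V=1$, which can only decrease $PH(h)$. Averaging with Jensen's bound $PH(h)\ge H(h_0)$ proves Assumption 2.

We turn to the examples. For independent features, take $Z$ constant.

A density in $[\tau,\Lambda]$ is a mixture that gives weight $\tau$ to the uniform law on $[0,1]^p$. Let $Z$ be a fixed symbol when $X$ is drawn from that component, and $Z=X$ otherwise. Assumption 3 follows from the upper bound on the density.

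For a Gaussian copula with matrix $\Sigma$, write the latent vector as $Z+\sqrt\tau N$, with independent $Z\sim\mathcal N(0,\Sigma-\tau I)$ and $N\sim\mathcal N(0,I)$. Hermite expansion gives $\operatorname{Var}\mathbb E[f(X_j)\mid Z]\le(1-\tau)\operatorname{Var}f(X_j)$. It also gives Assumption 3, because the Hadamard powers of $\Sigma$ have operator norm at most $\Lambda$. This last argument is taken from Guo and Zhang [7]. $\square$

### 5.3 Control of the noise

Put $\mathcal L=A+\log(pD)$ and $\nu^2=\mathcal L/n$. We always take $C_0\ge1$ and $c_0\le10^{-3}$, so that $n\ge1000D\mathcal L$. It suffices to prove Theorems 1 and 2 with probability $1-Ce^{-A}$ for a numerical $C$. Indeed, one can then replace $A$ by $A+\log C$ and enlarge $C_0$.

Let $M$ be the power of two with $8D\le M<16D$, and call the intervals $((l-1)/M,l/M]$ *cells*. Let $\Omega_0$ be the event that, for every feature, every cell holds between $n/(2M)$ and $2n/M$ observations. Chernoff's bound gives $\mathbb P(\Omega_0^c)\le2pMe^{-n/(8M)}\le Ce^{-6\mathcal L}$.

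On $\Omega_0$, the empirical mass of an interval $I$ lies between $|I|/2-1/M$ and $2|I|+4/M$. Since $1/D\ge8/M$, every $D$-regular binarization then satisfies

$$
\frac2M\le\frac{n_{j,k}}{4n}\le|I_{j,k}|\le\frac{3n_{j,k}}n,
\qquad\text{and so}\qquad
\lambda\sqrt{t_{j,k}(1-t_{j,k})}\le3w_{j,k}.\tag{8}
$$

Let $\mathcal K$ be the set of functions $F$ on $[0,1]$ with $F(0)=F(1)=0$ and the following two properties.

- **(K1)** $|F(t)|\le\nu\sqrt{t(1-t)}$ for $t\in[2/M,1-2/M]$.
- **(K2)** For every set $T$ made of $0$, $1$ and $s$ other points, $1\le s\le D$, there is a function $\psi$ with $0\le\psi\le\nu\sqrt D$ and $\int\psi^2\le\nu^2+v(s)$ such that
$$
|F(t)-F(u)|\le\Big|\int_u^t\psi\Big|\quad\text{whenever }u\in T\text{ and }|t-u|\ge2/M.
$$

The set $\mathcal K$ is stable under multiplication by numbers in $[-1,1]$.

Let $\mathcal H$ be the set of functions $h(x)=h_0+\sum_jh_j(x_j)$ in which each $h_j$ is a left-continuous step function with zero integral and with pieces of length at least $2/M$. Writing $\Delta h_j(t)$ for the jump at $t$, define

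$$
\|h_j\|_*=\sup_{F\in\mathcal K}\sum_tF(t)\Delta h_j(t),\qquad\|h\|_*=\nu|h_0|+\sum_j\|h_j\|_*.
$$

By (8), every $m_\theta$ belongs to $\mathcal H$ on $\Omega_0$.

To make all suprema measurable, we allow only rational jump points in $\mathcal H$. This loses nothing. Moving the cut-points slightly to the right changes no empirical quantity, and part 3 of Theorem 1 passes to the limit.

**Lemma 1.** *Given the design, let $\xi_1,\dots,\xi_n$ be independent and centered, with $\mathbb Ee^{t\xi_i}\le e^{t^2/2}$ for $|t|\le1$. Let $\bar\xi$ be their mean, and put*

$$
W_j(t)=\frac1n\sum_i\xi_i\mathbf 1\{x_{i,j}>t\},\qquad F_j(t)=W_j(t)-(1-t)\bar\xi.
$$

*With probability at least $1-Ce^{-6\mathcal L}$, the event $\Omega_0$ holds, $|\bar\xi|\le C\nu$, and $F_j\in C\mathcal K$ for all $j$. On this event, $|\langle\xi,h\rangle_n|\le C\|h\|_*$ for all $h\in\mathcal H$.*

**Proof.** The last claim follows from the identity

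$$
\langle\xi,h\rangle_n=h_0\bar\xi+\sum_j\sum_tF_j(t)\Delta h_j(t).\tag{9}
$$

Condition on a design in $\Omega_0$ and fix $j$. For a union $I$ of consecutive cells, let $O_I$ be the oscillation of $W_j$ on the closure of $I$, and put $S_I=nO_I^2/(16|I|)$. The variable $nO_I$ is at most twice the largest absolute partial sum of at most $2n|I|$ of the $\xi_i$. Doob's exponential inequality, with parameter $\sqrt{x/(n|I|)}\le1$, gives

$$
\mathbb P(S_I>x)\le2e^{-x}\qquad(0\le x\le8\mathcal L).\tag{10}
$$

There are at most $pM^2$ pairs $(j,I)$. Outside an event of probability $Ce^{-6\mathcal L}$, all of them therefore satisfy

$$
S_I\le8\mathcal L,\qquad\text{hence}\qquad O_I\le C\nu\sqrt{|I|}.\tag{11}
$$

In particular $|\bar\xi|\le C\nu$, and $|W_j(t)-W_j(u)|\le C\nu\sqrt{|t-u|}$ for $|t-u|\ge2/M$. Property (K1) for $F_j/C$ follows from

$$
F_j(t)=t\,(W_j(t)-W_j(1))+(1-t)(W_j(t)-W_j(0)).
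$$

For (K2), put $m=s+2$ and round the points of $T$ to the nearest multiples of $1/M$, obtaining a set $T'$. Consider the dyadic intervals $I$ of length at least $1/M$ that are either cells or satisfy $\operatorname{dist}(I,T')\ge|I|$. The maximal ones form a Whitney partition $\mathcal P$ of $(0,1]$.

By maximality, $\operatorname{dist}(I,T')<3|I|$ for $I\in\mathcal P$. Thus $\mathcal P$ has at most $\min(2^l,8m)$ intervals of length $2^{-l}$, and $|\mathcal P|\le Cm\log(eM/m)$.

The variables $S_I$, $I\in\mathcal P$, are independent, and (10) gives $\mathbb E\exp(\min(S_I,8\mathcal L)/2)\le3$. For each $m$ there are at most $(e(M+1)/m)^m$ sets $T'$. Apply Chernoff's bound, take a union bound over $j$, $m$ and $T'$, and use (11). Outside a further event of probability $Ce^{-6\mathcal L}$, we obtain for all $j$ and $T$

$$
\sum_{I\in\mathcal P}\frac{O_I^2}{|I|}\le C\,(\nu^2+v(s)).\tag{12}
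$$

Let $I^*$ be the closed interval obtained by extending $I$ by $|I|/2$ on each side, and set

$$
\psi=|\bar\xi|+2\sum_{I\in\mathcal P}\frac{O_I}{|I|}\mathbf 1_{I^*}.
$$

If $x\in I^*$ and $I$ is not a cell, then $|I|/2\le\operatorname{dist}(x,T')\le9|I|/2$. Each point therefore lies in a bounded number of the $I^*$. By (11) and (12), $\psi\le C\nu\sqrt D$ and $\int\psi^2\le C(\nu^2+v(s))$.

Finally, let $u\in T$ and $|t-u|\ge2/M$. Any $I\in\mathcal P$ that meets the segment between $u$ and $t$ has $|I|\le|t-u|+1/M\le2|t-u|$. Hence $I^*$ covers a length at least $|I|/2$ of that segment. Now $|F_j(t)-F_j(u)|$ is at most $|\bar\xi||t-u|$ plus the sum of $O_I$ over these intervals, which is at most $|\int_u^t\psi|$. $\square$

### 5.4 Construction of a subgradient

We now build, one feature at a time, an approximate subgradient of the penalization that follows the noise near the jumps of $\theta$. The construction is related to the taut string [11] and to the interpolating vectors of [4, 14]. In this section we work on $\Omega_0$, fix $j$, and drop it from $t_{j,k}$, $w_{j,k}$ and $\theta_{j,k}$.

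Extend $(\zeta_k)$ to all $k$ by linear interpolation in $\hat\pi_{j,k}$. Concavity of $\omega$ gives $|\zeta_k|\le w_k$.

**Lemma 2.** *For every $\alpha>0$ there is an $\alpha$-Lipschitz function $\tilde\zeta$ on $[0,1]$, vanishing at $0$ and $1$, such that $|\tilde\zeta(t_k)|\le w_k$, $\int\tilde\zeta'^2\le4\Gamma_j^2(\theta)$, and*

$$
G_j:=\operatorname{pen}_j(\theta)-\sum_k\tilde\zeta(t_k)\Delta\theta_k\le\frac8\alpha\|\theta_{j,\bullet}\|_\infty\Gamma_j^2(\theta).
$$

*If $\mu_j\ge8\lambda/\alpha$, one can take $G_j=0$.*

**Proof.** Let $\zeta$ be linear on each bin, with $\zeta(t_k)=\zeta_k$. By (8), $\int\zeta'^2\le4\Gamma_j^2$. By (8) and the bound on $\omega'$ used for (7), $|\zeta'|\le8\lambda/\mu_j$. This proves the last claim, with $\tilde\zeta=\zeta$.

In general we use Lipschitz truncation. Put

$$
\chi(t)=\min_u\{|\zeta(u)|+\alpha|t-u|\},\qquad\tilde\zeta=\operatorname{sign}(\zeta)\,\chi.
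$$

Then $0\le\chi\le|\zeta|$, and $\tilde\zeta$ is $\alpha$-Lipschitz. Let $O=\{\chi<|\zeta|\}$, an open subset of $(0,1)$. The minimum defining $\chi$ is never attained in $O$. On a component $(u,u')$ of $O$ we thus have

$$
\chi(t)=\min\{|\zeta(u)|+\alpha(t-u),\ |\zeta(u')|+\alpha(u'-t)\}.
$$

Since $|\zeta|$ lies above this tent and has the same end values, $\int_u^{u'}|\zeta'|\ge\alpha(u'-u)$. Summing over components and using the Cauchy–Schwarz inequality gives

$$
\alpha|O|\le\int_O|\zeta'|\le\alpha^{-1}\int_O\zeta'^2.
$$

Outside $O$ we have $\tilde\zeta'=\zeta'$ almost everywhere. Hence $\int\tilde\zeta'^2\le\int\zeta'^2$ and $\int|\zeta'-\tilde\zeta'|\le2\alpha^{-1}\int\zeta'^2$. Summation by parts finishes the proof:

$$
G_j=\sum_k(\zeta-\tilde\zeta)(t_k)\Delta\theta_k\le\|\theta_{j,\bullet}\|_\infty\int|\zeta'-\tilde\zeta'|.\qquad\square
$$

**Lemma 3.** *Let $Q\ge1$ and $\eta>0$ satisfy $\lambda\ge6Q\nu$ and $\lambda\sqrt D\le\eta$. Let $\theta,\theta'\in\mathbb R^d$ and $h=m_{\theta'}-m_\theta$. There is a function $\varphi_j:[0,1]\to[0,\eta]$ such that*

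$$
\int\varphi_j^2\le9Q^2\big(\Gamma_j^2(\theta)+v(|J_j(\theta)|)\big)
$$

*and, with $G_j$ given by Lemma 2 for $\alpha=\eta/2$,*

$$
Q\|h_j\|_*+\operatorname{pen}_j(\theta)-\operatorname{pen}_j(\theta')\le\int\varphi_j|h_j|+G_j.
$$

**Proof.** Choose $F\in2Q\mathcal K$ with $\sum_kF(t_k)\Delta h_j(t_k)\ge Q\|h_j\|_*$. By (K1) and (8), $|F(t_k)|\le w_k$. If $J_j(\theta)=\emptyset$, the claim follows with $\varphi_j=0$.

Otherwise put $T=\{0,1\}\cup\{t_k:k\in J_j(\theta)\}$. Take $\psi$ from (K2) for $F/(2Q)$, and set

$$
\varphi_j=|\tilde\zeta'|+2Q\psi,\qquad\operatorname d(t,u)=\Big|\int_u^t\varphi_j\Big|.
$$

Then $\varphi_j\le\eta/2+\eta/3$ and $\int\varphi_j^2\le8\Gamma_j^2+8Q^2(\nu^2+v(|J_j|))$. This gives the stated bound, since $8Q^2\nu^2\le\lambda^2\le\Gamma_j^2$.

On the cut-points, including $0$ and $1$, define two barriers. Put $Z^-=Z^+=F-\tilde\zeta$ on $T$, and $Z^\pm(t_k)=F(t_k)\pm w_k$ elsewhere. We claim that

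$$
Z^-(t)-Z^+(u)\le\operatorname d(t,u)\quad\text{for all cut-points }t,u.
$$

If neither point is in $T$, then $Z^-(t)\le0\le Z^+(u)$. Otherwise we use $Z^-\le F-\tilde\zeta\le Z^+$ together with (K2), which applies because distinct cut-points are at least $2/M$ apart.

Following McShane [12], put $Z(u)=\max_k\{Z^-(t_k)-\operatorname d(t_k,u)\}$. This function is Lipschitz with $|Z'|\le\varphi_j$, and $Z^-\le Z\le Z^+$ at the cut-points. In particular $Z(0)=Z(1)=0$.

The numbers $q_k=F(t_k)-Z(t_k)$ satisfy $|q_k|\le w_k$, and $q_k=\tilde\zeta(t_k)$ for $k\in J_j(\theta)$. Therefore

$$
\operatorname{pen}_j(\theta')\ge\sum_kq_k\Delta\theta'_k=\sum_kq_k\Delta h_j(t_k)+\operatorname{pen}_j(\theta)-G_j.
$$

The left side of the claimed inequality is thus at most $\sum_kZ(t_k)\Delta h_j(t_k)+G_j=-\int Z'h_j+G_j$. $\square$

### 5.5 Compatibility conditions

We pass from $P$ to $P_n$ by truncation and contraction, as is usual in proofs of restricted strong convexity [13].

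We need two results from [10, Lemma 6.3 and Theorem 4.12]. Let $\Upsilon\ge0$ be convex and nondecreasing, let $\xi_i$ be independent random signs, and let $g$ be 1-Lipschitz with $g(0)=0$. Then, for a class of functions $h$,

$$
\mathbb E\Upsilon\big(\sup_h|(P_n-P)g(h)|\big)\le\mathbb E\Upsilon\big(2\sup_h|\langle\xi,g(h)\rangle_n|\big)\le\mathbb E\Upsilon\big(4\sup_h|\langle\xi,h\rangle_n|\big).\tag{13}
$$

**Lemma 4.** *There is a numerical constant $C_1\ge1$ with the following property. For each $R>0$ and each 1-Lipschitz $g$ with $g(0)=0$, with probability at least $1-Ce^{-2\mathcal L}$,*

$$
\sup\{|(P_n-P)g(h)|:h\in\mathcal H,\ \|h\|_*\le R\}\le C_1R.
$$

**Proof.** For random signs $\xi_i$, let $N$ be the least number such that $|\langle\xi,h\rangle_n|\le N\|h\|_*$ on $\mathcal H$. By Lemma 1, $\mathbb P(N>C')\le Ce^{-6\mathcal L}$ for a numerical $C'$.

Every $F$ that vanishes at $0$ and $1$ and has $\|F\|_\infty\le\nu/M$ belongs to $\mathcal K$, with $\psi\equiv\nu$. By (9), it follows that $N\le2M\nu^{-1}\max_j\|W_j\|_\infty$. Doob's inequality gives $\mathbb E\|W_j\|_\infty^2\le4/n$, so $\mathbb EN^2\le CpD^2\le Ce^{2\mathcal L}$. The Cauchy–Schwarz inequality now yields $\mathbb E(N-C')_+\le Ce^{-2\mathcal L}$.

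Apply (13) with $\Upsilon(x)=(x-4C'R)_+$. By Markov's inequality, the supremum exceeds $4(C'+1)R$ with probability at most $\mathbb E(N-C')_+$. $\square$

The next lemma replaces the restricted eigenvalue condition.

**Lemma 5.** *Let Assumption 2 hold and fix $0<r\le\eta$. With probability at least $1-Ce^{-2\mathcal L}$, the following holds for all $h\in\mathcal H$, all $\varphi_0\in[0,\eta]$ and all $\varphi_j:[0,1]\to[0,\eta]$ with $\varphi_0^2+\sum_j\int\varphi_j^2\le r^2$:*

$$
\Phi(h):=\varphi_0|h_0|+\sum_j\int\varphi_j|h_j|\le\frac{r^2}\eta+\frac{4\eta}\gamma\big(P_nH(h)+C_1\|h\|_*\big).
$$

**Proof.** Work on the event of Lemma 4 with $g=H$ and $R=\gamma r^2/(4C_1\eta^2)$. We may suppose that $\Phi(h)>r^2/\eta$. Choose $t\in(0,1)$ with $\Phi(th)=r^2/\eta$. By (3),

$$
\frac{r^2}\eta\le\eta\Big(H(th_0)+\sum_j\int H(th_j)\Big)+\frac{r^2}{2\eta}.
$$

Since $r\le\eta$, Assumption 2 gives $PH(th)\ge\gamma r^2/(2\eta^2)=2C_1R$. So either $\|th\|_*>R$ or $P_nH(th)\ge C_1R$. In both cases,

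$$
P_nH(th)+C_1\|th\|_*\ge C_1R=\frac\gamma{4\eta}\Phi(th).
$$

Use $H(tu)\le tH(u)$ and divide by $t$. $\square$

### 5.6 Proof of Theorem 1

Let $\ell_0$ and $U$ be the minimum and the maximum of $b''$ on $[-B-1,B+1]$. Comparing second derivatives gives

$$
\mathcal E(\theta)\ge\ell_0\,P_nH(m_\theta-m^0)\quad\text{for all }\theta\in\mathbb R^d.\tag{14}
$$

Put $\varepsilon_i=y_i-b'(m^0(x_i))$. With $m=m^0(x_i)$, its conditional log-Laplace transform at $t$ is $(b(m+t\phi)-b(m)-t\phi b'(m))/\phi$. Lemma 1 therefore applies to $\xi_i=\varepsilon_i/\max(\phi,\sqrt{\phi U})$. On its event,

$$
|\langle\varepsilon,h\rangle_n|\le C_2\|h\|_*\quad\text{for all }h\in\mathcal H,\tag{15}
$$

where $C_2$ depends only on $(b,\phi,B)$.

**Choice of constants.** Set

$$
Q=C_2+1,\quad C_0=6Q,\quad\eta=\min\Big\{\frac\gamma{8C_1},\frac{\gamma\ell_0\delta}{24}\Big\},\quad c_0=\min\Big\{10^{-3},\frac{\eta^2}{18Q^2}\Big\}.
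$$

Intersect the event of Lemma 1 with those of Lemma 5 for $r^2=9Q^22^l\lambda^2$, over all integers $l\ge0$ such that $2^l\le12pD^2$ and $r\le\eta$. The intersection has probability at least $1-Ce^{-A}$, with $C$ numerical. It depends neither on the binarization nor on $\Theta$.

**Oracles with a small remainder.** Let $\theta\in\Theta$ satisfy $\operatorname{rem}(\theta)\le c_0$, and put $h=m_{\hat\theta}-m_\theta$. We use the first-order argument of [9, 20]. Optimality of $\hat\theta$ on the segment joining it to $\theta$ gives

$$
\langle b'(m_{\hat\theta})-y,h\rangle_n\le\operatorname{pen}(\theta)-\operatorname{pen}(\hat\theta).
$$

With $\mathcal D=P_n[b(m_\theta)-b(m_{\hat\theta})+b'(m_{\hat\theta})h]\ge0$ and (15), this becomes

$$
\mathcal E(\hat\theta)-\mathcal E(\theta)+\mathcal D+\|h\|_*\le Q\|h\|_*+\operatorname{pen}(\theta)-\operatorname{pen}(\hat\theta).
$$

Apply Lemma 3 to each feature and put $\varphi_0=Q\nu$. The right side is at most $\Phi(h)+\sum_jG_j$, and

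$$
\varphi_0^2+\sum_j\int\varphi_j^2\le9Q^2r_0^2,\qquad r_0^2:=\lambda^2+\Gamma^2(\theta)+\sum_jv(|J_j(\theta)|).
$$

Since $\Gamma_j^2\le4D^2\lambda^2$ and $v\le D/n$, we have $\lambda^2\le r_0^2\le6pD^2\lambda^2$. Choose $l$ with $r_0^2\le2^l\lambda^2<2r_0^2$. Then $r^2=9Q^22^l\lambda^2\le18Q^2\operatorname{rem}(\theta)\le\eta^2$, so Lemma 5 applies. As $4\eta C_1/\gamma\le1/2$, Lemmas 5 and 2 yield

$$
\mathcal E(\hat\theta)-\mathcal E(\theta)+\mathcal D+\tfrac12\|h\|_*\le\frac{4\eta}\gamma P_nH(h)+\frac{18Q^2+16}\eta\operatorname{rem}(\theta).\tag{16}
$$

The norm $\|\theta_{j,\bullet}\|_\infty$ enters only through $G_j$. This term vanishes if $\mu_j\ge\lambda/c_0$, because $c_0\le\eta/16$.

By (3) and (14),

$$
P_nH(h)\le\frac2{\ell_0}\big(\mathcal E(\hat\theta)+\mathcal E(\theta)\big).\tag{17}
$$

The first term on the right of (16) is thus at most $\frac\delta3(\mathcal E(\hat\theta)+\mathcal E(\theta))$. Since $(1+\delta/3)/(1-\delta/3)\le1+\delta$, we get the bound (6) for this $\theta$.

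**Other oracles.** We have $\operatorname{rem}(0)=\lambda^2\le c_0$ and $\mathcal E(0)\le UB^2/2$. The previous step with $\theta=0$ gives $\mathcal E(\hat\theta)\le UB^2+Cc_0$. This is at most $C\operatorname{rem}(\theta)$ whenever $\operatorname{rem}(\theta)>c_0$, which completes the proof of (6).

**Parts 1–3.** For part 1, we have $\mathcal D\ge\ell\|h\|_n^2/2\ge\ell P_nH(h)$. Take $\eta=\min\{\gamma/(8C_1),\gamma\ell/4\}$. Then $\mathcal D$ absorbs the first term on the right of (16), and (17) is not needed.

For part 2, we have $\ell=1$, and Lemma 1 applies to $\varepsilon_i/\sqrt\phi$. The bound on $m^0$ is then used only for oracles with $\operatorname{rem}(\theta)>c_0$.

For part 3, inequalities (6), (17) and (16) give $P_nH(h)+\|h\|_*\le CR$. One more application of Lemma 4, with $g=H$ and radius $CR$, gives the claim. $\square$

### 5.7 Proof of Theorem 2

We test optimality in a direction with the same jump signs as $\hat\theta$. This is in the spirit of the classical bound on the number of variables selected by the Lasso [3]. Write $\Gamma^2=\Gamma^2(\hat\theta)$. We may assume that $\Gamma^2>0$, so that $\lambda^2\le\Gamma^2\le4pD^2\lambda^2$.

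**The direction.** For each $j$, take the numbers $\zeta_k$ attached to $\hat\theta$. Let $z_{j,\bullet}$ be equal, on the $l$-th piece of $\hat\theta_{j,\bullet}$, to

$$
-\frac{\zeta_{k_{l+1}}-\zeta_{k_l}}{\hat\pi_{j,k_l}-\hat\pi_{j,k_{l+1}}}.
$$

Then $\sum_kn_{j,k}z_{j,k}=0$ and $n^{-1}\sum_kn_{j,k}z_{j,k}^2=\Gamma_j^2$.

As a function of $1-\hat\pi$, the interpolant of $\zeta$ has slope $-z$. It lies below the concave function $\lambda\omega$ and touches it at the upward jumps of $\hat\theta$. Its slope cannot increase there, so $\Delta z_{j,k}\ge0$. In the same way, $\Delta z_{j,k}\le0$ at downward jumps. Summation by parts gives $\operatorname{pen}(z)=\Gamma^2$. Also, $\operatorname{pen}(\hat\theta-tz)=\operatorname{pen}(\hat\theta)-t\Gamma^2$ for small $t>0$.

Furthermore, $z_{j,\bullet}\ge0$ where $\hat\theta_{j,\bullet}$ is maximal, and $z_{j,\bullet}\le0$ where it is minimal. Hence $\hat\theta-tz\in\Theta_\rho$ for small $t>0$. With $u=b'(m^0)-b'(m_{\hat\theta})$, optimality of $\hat\theta$ gives

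$$
\Gamma^2\le\langle\varepsilon,m_z\rangle_n+\langle u,m_z\rangle_n.\tag{18}
$$

By hypothesis $|u|\le U_0$, for a constant $U_0>0$ depending on $(b,B,\rho)$. Since $0<b''\le\bar U$ between $m^0$ and $m_{\hat\theta}$, we also have $\|u\|_n^2\le2\bar U\mathcal E(\hat\theta)$.

**Bounding the right side of (18).** Put $t_0=1/(6U_0\Lambda)$ and $R_l=3\cdot2^l\nu\lambda$, for $1\le2^l\le8pD^2$. Work on the event of Lemma 1 that gives (15), and on the events of Lemma 4 with $(g,R)=(\mathrm{id},R_l)$ and $(g,R)=(H,t_0R_l)$. Their intersection has probability at least $1-Ce^{-A}$.

Choose $l$ with $\Gamma^2\le2^l\lambda^2<2\Gamma^2$, and write $m_z=h_0+f$ with $Pf=0$. By (K1) and (8),

$$
\|f\|_*\le\frac{3\nu}\lambda\operatorname{pen}(z)\le R_l\le\frac{6\Gamma^2}{C_0}.
$$

Since $P_nm_z=0$, we have $|h_0|=|(P_n-P)f|\le C_1R_l$. Thus $\langle\varepsilon,m_z\rangle_n+\langle u,h_0\rangle_n\le CR_l$, where $C$ depends only on $(b,\phi,B,\rho)$.

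Assumption 3 and (8) give $Pf^2\le3\Lambda\Gamma^2$. Using (3), we obtain

$$
\begin{aligned}
\langle u,f\rangle_n&\le\frac{U_0}{t_0}P_nH(t_0f)+\frac{\|u\|_n^2}{2t_0U_0}\\
&\le\frac{U_0t_0}2Pf^2+U_0C_1R_l+3\Lambda\|u\|_n^2
\le\frac{\Gamma^2}4+U_0C_1R_l+3\Lambda\|u\|_n^2.
\end{aligned}
$$

For $C_0$ large enough, the terms in $R_l$ add up to at most $\Gamma^2/4$. Then (18) gives $\Gamma^2\le6\Lambda\|u\|_n^2\le12\Lambda\bar U\mathcal E(\hat\theta)$. Taking $\theta=\hat\theta$ in the infimum proves the second claim. $\square$

### 5.8 Proof of Theorem 3

By Chernoff's bound, the binarization is $D$-regular with probability at least $1-pD_0e^{-n/(8D_0)}\ge1-e^{-A}$.

**Part 1.** We build an oracle whose extremal pieces have mass at least of order $\sqrt\lambda$. Fix $j\in\mathcal J_*$, and let $0=e_0\le\dots\le e_a=1$ be such that $m_j^0$ is monotone on each $[e_i,e_{i+1}]$.

A block of $\lceil D_0\sqrt\lambda\rceil$ consecutive bins has length between $\sqrt\lambda$ and $3\sqrt\lambda$, since $\lambda\ge n^{-1/2}$. For $c$ small enough we can choose disjoint such blocks $N_0<\dots<N_a$, with $N_0$ and $N_a$ at the two ends of $[0,1]$, and with each $N_i$ within distance $C\sqrt\lambda$ of $e_i$.

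Let $u_j=e_i$ on $N_i$. On a bin between $N_i$ and $N_{i+1}$, let $u_j$ be the projection of the midpoint of the bin onto $[e_i,e_{i+1}]$. The step function $f_j=m_j^0\circ u_j$ is deterministic, constant on each $N_i$, and monotone from $N_i$ through $N_{i+1}$.

We have $|u_j(x)-x|\le C\sqrt\lambda$ everywhere, and $|u_j(x)-x|\le1/D_0$ outside a set of length $C\sqrt\lambda$. Hence

$$
\int(f_j-m_j^0)^2\le C(n^{-2/3}+\lambda^{3/2}).
$$

Let $f=\sum_{j\in\mathcal J_*}f_j$, and let $\theta\in\Theta_\infty$ have blocks $f_j-P_nf_j$ for $j\in\mathcal J_*$ and zero blocks otherwise. Assumption 3 gives

$$
\mathbb E\|m_\theta-m^0\|_n^2\le\operatorname{Var}\big((f-m^0)(X)\big)+\frac1n\operatorname{Var}m^0(X)\le Cr_n.
$$

Every extremal piece of $\theta_{j,\bullet}$ contains some $N_i$. So $a_j\le a+1$ and, for a $D$-regular binarization, $\mu_j\ge\sqrt\lambda/2$. By (7), $\Gamma_j^2(\theta)\le C\lambda^{3/2}$. Also $\|\theta_{j,\bullet}\|_\infty\le L$ and $v(|J_j|)\le D/n\le2n^{-2/3}$. Thus $\operatorname{rem}(\theta)\le Cr_n\le c_0$ for $c$ small enough. Part 2 of Theorem 1 and Markov's inequality conclude the proof.

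**Part 2.** Put $q=\lceil\lambda^{-1/2}\rceil$ and

$$
m^0(x)=\frac{\sin(4\pi qx)}{4\pi q}\,\mathbf 1\{1/4\le x\le3/4\}.
$$

This function is centered and 1-Lipschitz. The integral $\int_t^1m^0$ vanishes for $t$ outside $[1/4,3/4]$, and is at most $\lambda/(8\pi^2)$ in absolute value. By (8), $|\int_{t_k}^1m^0|\le w_k/10$ on $\Omega_0$.

With probability tending to one, the following statements hold for all $k\ge2$. By Lemma 1, (K1) and (8),

$$
|\langle\varepsilon,\mathbf 1_{(t_k,1]}-(1-t_k)\rangle_n|\le w_k/2,
$$

and the mean of the $\varepsilon_i$ is $O(\nu)$. By Hoeffding's inequality, $|1-t_k-\hat\pi_k|=O(\nu)$, and both $P_nm^0$ and $(P_n-P)(m^0\mathbf 1_{(t_k,1]})$ are $O(\nu\sqrt\lambda)$. Therefore

$$
|\langle y,\mathbf 1_{(t_k,1]}-\hat\pi_k\rangle_n|\le\tfrac35w_k+O(\nu\sqrt\lambda)<w_k,
$$

because $w_k\ge\lambda/\sqrt{2D}$ and $\lambda D\to0$.

It follows that $\langle y,m_\theta\rangle_n<\operatorname{pen}(\theta)$ for every nonzero $\theta\in\Theta_\infty$, so $\hat\theta=0$. Finally, Hoeffding's inequality gives $\|m^0\|_n^2\ge cq^{-2}\ge c\lambda$ with probability tending to one. $\square$
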